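# The Critical Smoothness for Gaussian Efficiency Bounds under Every Bounded Loss in Partially Linear Single-Index Models for Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a longitudinal partially linear single-index model with an unknown error distribution has the same asymptotic minimax risk as a Gaussian white noise experiment for every bounded loss. We assume a bounded number of visits, a known and regular covariate distribution, errors with bounded moments of all orders, and a working covariance that is correct up to order $n^{-1/4}$. The index has dimension $q\ge2$. The link has Hölder smoothness $s$ and departs from a constant by at least order $n^{-\gamma}$. We determine the critical smoothness $s^*(q,\gamma)$. Above it, one randomized transformation, the same for all error distributions, turns the data into the Gaussian experiment in total variation, and the minimax risks agree. Below it, no such transformation exists, and for some loss the data do strictly better than the Gaussian experiment. The critical value is $q/(q+1)$ for links of fixed strength and rises to $q/2$ for nearly flat links. For smooth links of fixed strength, the experiment splits locally into a normal vector with the semiparametric efficient covariance and an independent univariate problem for the link.

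**Keywords:** asymptotic equivalence; Le Cam deficiency; longitudinal data; partially linear single-index models; semiparametric efficiency; weak identification.

## 1 Introduction

A central question in longitudinal data analysis is how much the within-subject correlation can contribute to inference when only the first two moments of the errors are modeled. For a nonparametric curve, Lin & Carroll (2000) found that conventional kernel estimating equations do best by ignoring the correlation. Wang (2003) then constructed a kernel estimator that gains from it. Wang et al. (2005) obtained efficient parameter estimators in partially linear models, and Li (2011) and Cheng et al. (2016) allowed the covariance to be estimated nonparametrically.

The partially linear single-index model of Carroll et al. (1997) has the longitudinal form

$$Y_{ij}=X_{ij}^T\beta+\phi(Z_{ij}^T\theta)+e_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i. \tag{1}$$

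Chen et al. (2015) developed estimating equations for it. Cai & Wang (2016), our starting point, gave two optimality results that do not require normality. With a correctly specified covariance, their parameter estimators attain the semiparametric bound, and their link estimator has the smallest asymptotic variance within a family of kernel estimators.

Both variances are the ones that a Gaussian calculation would give. This suggests a much stronger principle: a single Gaussian experiment, built from the covariance alone, determines the best performance in *every* problem about $(\beta,\theta,\phi)$. Such a principle would cover all link estimators, as well as tests, confidence bands and joint inference. We determine when it is true.

The appropriate language is Le Cam's asymptotic equivalence. For independent observations with normal errors, regression is equivalent to white noise at smoothness above $1/2$ in one dimension (Brown & Low, 1996; Brown et al., 2002) and above $d/2$ in dimension $d$ (Reiß, 2008). Equivalence can fail at $1/2$ (Brown & Zhang, 1998). Grama & Nussbaum (2002) allowed a known smooth error density in one dimension. Cai & Zhou (2009) handled an unknown symmetric density through binned medians, at smoothness above $3/4$ and at the noise level of the median. Jirak et al. (2026) treated additive regression at smoothness above $(1+\sqrt5)/4$. None of these results exploits an unknown index, and none covers error vectors whose distribution is unknown and may vary with the covariates.

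Single-index models have univariate estimation rates (Gaïffas & Lecué, 2007), so one might expect the critical smoothness to be $1/2$. It is always larger. We work with bounded $m_i$, a known and regular covariate distribution, errors with all moments, a nearly correct working covariance and bounded losses. If the index has dimension $q\ge2$ and the link is bounded away from the constants, the principle holds if and only if

$$s>\frac{q}{q+1}.$$

If constant links are allowed, it holds if and only if $s>q/2$. We also find the critical smoothness for every intermediate polynomial strength of the link. The positive results come from a transformation that uses the errors only through their first two moments, so the errors may be skewed or discrete.

Section 2 describes the Gaussian experiment and the transformation. Section 3 states the results, and Section 4 discusses their limits. Appendix A lists the assumptions and Appendices B–E contain the proofs.

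## 2 Methodology

Let $W_i$ collect $m_i$, the visit times and the covariates of subject $i$. The pairs $(W_i,e_i)$ are independent copies of $(W,e)$, so the data may be unbalanced. Write $\vartheta=(\beta,\theta,\phi)$ and $\mu_\vartheta(x,z)=x^T\beta+\phi(z^T\theta)$. For a function $f(x,z)$, let $f(W)$ be the vector of its values at the visits. Define the pooled covariate measure

$$\nu(A)=E\sum_{j\le m}1\{(X_j,Z_j)\in A\},$$

and let $\|\cdot\|_r$ be the norm of $L^r(\nu)$.

Given a working covariance $V(W)$, equip $\mathcal H=\{x^Tb+f(z)\}\subset L^2(\nu)$ with the inner product

$$\langle f,g\rangle=E\{f(W)^TV(W)^{-1}g(W)\}.$$

Its norm $\|\cdot\|$ is equivalent to $\|\cdot\|_2$. In the *Gaussian experiment* one observes

$$\mathbb Y(f)=\sqrt n\,\langle\mu_\vartheta,f\rangle+\mathbb W(f),\qquad f\in\mathcal H, \tag{2}$$

where $\mathbb W$ is a centered Gaussian process with covariance $\langle f,g\rangle$. Denote the law of $\mathbb Y$ by $G_{n,\vartheta}$.

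With $r_0$ as in Assumption 1, the *strength* of a link is $\varsigma(\phi)=\min_c\|\phi-c\|_{L^2[-r_0,r_0]}$. For constants $s,L,\kappa>0$ and $\gamma\in[0,\infty]$, the parameter set is

$$\Xi_n=\{\vartheta:\ |\beta|\le L,\ |\theta|=1,\ \|\phi\|_{C^s}\le L,\ \varsigma(\phi)\ge\kappa n^{-\gamma}\}.$$

Here $\|\phi\|_{C^s}$ is the sum of the supremum norms on $\mathbb R$ of the derivatives of order at most $\ell=\lceil s\rceil-1$ and the $(s-\ell)$-Hölder constant of $\phi^{(\ell)}$. The case $\gamma=0$ is the usual well-identified model, and $\gamma=\infty$ imposes no condition on the strength.

The conditional law $P$ of $e$ given $W$ ranges over the class $\mathcal P_n$ of Assumption 4. The law of the data is $P_{n,\vartheta}$. It is written $P^{\rm N}_{n,\vartheta}$ when $e\mid W\sim N(0,V)$.

The data are converted into (2) as follows.

1. Split the subjects into two halves. From the first half compute the pilot estimate $\vartheta_0$ of Appendix C, and put $\mu_0=\mu_{\vartheta_0}$.

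2. Construct smoothing operators $T_0=0,T_1,T_2,\dots$ of increasing resolution, adapted to the direction $\theta_0$ (Appendix C). Choose a finite-dimensional space $\mathcal H_0\subset\mathcal H$ that approximates the plausible values of $\mu_\vartheta-\mu_0$. Draw pure noise $\xi_1\sim N(0,I)$ in $\mathcal H_0$.

3. Let $B$ be a small power of $n$. For the $i$th subject of the second half, put $\tilde e_i=Y_i-\mu_0(W_i)$ and $\zeta_i=V(W_i)^{-1}\tilde e_i1(|\tilde e_i|\le B)$. Let $J=J_i$ be the largest integer with $2^J\le\max(1,i/B^6)$. Define $v_0,\dots,v_J\in\mathcal H_0$ by
$$\langle v_j,f\rangle=i^{-1/2}\zeta_i^T(T_jf)(W_i),\qquad f\in\mathcal H_0,$$
and interpolate linearly to obtain a path $v_\tau$, $0\le\tau\le J$.

4. Fix a smooth compactly supported function $\chi$ with $\chi(w)=1/(1+w)$ for $|w|\le1/2$. Starting from $y_0=\xi_i$, solve
$$\dot y_\tau=\chi(\langle v_\tau,y_\tau\rangle)\,\dot v_\tau. \tag{3}$$
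Set $\xi_{i+1}=\exp(-A_i/i)\,y_J$, where $A_i$ is the skew-symmetric operator in (14).

5. After the last subject, add back the contribution of $\mu_0$ and add independent noise orthogonal to $\mathcal H_0$. Compute a new pilot from this output, transform the first half in the same way, and combine the two outputs.

**Remark 1** Apart from a negligible set, the flow (3) multiplies the standard normal density by $1+\langle v_J,y\rangle$. This factor is affine in $\zeta_i$, so its average depends only on conditional means. That is why skewness and higher cumulants leave no trace. Equation (3) is an instance of the flow construction of Moser (1965). Introducing coarse scales before fine ones is inspired by the triangular whitening of Reiß (2008), and the sample splitting follows Nussbaum (1996).

## 3 Theoretical properties

For $0\le\gamma<1/2$ define

$$s_1=\frac{q}{q+1-2\gamma(q-1)},\qquad s_2=\frac{\gamma}{2-4\gamma},\qquad s^*(q,\gamma)=\min\Big\{\frac q2,\ \max(s_1,s_2)\Big\},$$

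and put $s^*=q/2$ for $\gamma\ge1/2$. As $\gamma$ increases, $s^*$ equals first $s_1$, then $s_2$, and finally $q/2$. It starts at $q/(q+1)$ and reaches $q/2$ at $\gamma=q/(2q+1)$.

Consider any sequence of decision problems with losses $\ell_n(d,\vartheta)\in[0,1]$. Allowing randomized rules, let $R_n$ be the minimax risk over $\Xi_n\times\mathcal P_n$ based on the data. Let $R_n^G$ be the minimax risk over $\Xi_n$ based on (2).

### 3.1 Theory above the critical smoothness

**THEOREM 1** *Let Assumptions 1–4 hold and let $s>s^*(q,\gamma)$. There are Markov kernels $\mathsf K_n$ and $\mathsf K_n'$, which use the law of $W$ and the working covariance but not $\vartheta$ or $P$, such that*

$$\sup_{\vartheta\in\Xi_n}\sup_{P\in\mathcal P_n}d_{TV}(\mathsf K_nP_{n,\vartheta},G_{n,\vartheta})\to0, \tag{4}$$

$$\sup_{\vartheta\in\Xi_n}d_{TV}(\mathsf K_n'G_{n,\vartheta},P^{\rm N}_{n,\vartheta})\to0. \tag{5}$$

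*Consequently $R_n-R_n^G\to0$ for every sequence of decision problems with losses in $[0,1]$.*

The proof is in Appendices B and C. By (4), any estimator, test or confidence set designed for (2) can be applied to the transformed data. Its risk under a bounded loss, its power or its coverage changes by $o(1)$, uniformly over the error distributions. By (5), no procedure can improve on (2) when the errors are normal.

Cai & Wang (2016) raised the question of how the accuracy of the covariance estimator affects the procedure. The next result gives a rate at which it has no asymptotic effect under any bounded loss. Write $R_n^G(\Sigma)$ for $R_n^G$ computed with $V=\Sigma$.

**COROLLARY 1** *Let Assumptions 1 and 2 hold and let $s>s^*$. Consider error laws satisfying the first two conditions of Assumption 4, whose unknown covariances $\Sigma(W)$ satisfy the bounds of Assumption 3. Suppose that $k=\lceil n^{3/4}\rceil$ subjects yield a countably valued estimator $\hat V$, satisfying the same bounds, with $\{E_W\|\hat V-\Sigma\|^4\}^{1/4}=O_p(k^{-1/3})$ uniformly. For any losses in $[0,1]$, there are then rules that do not use $\Sigma$ and have risk at most $R_n^G(\Sigma)+o(1)$ uniformly.*

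### 3.2 Theory below the critical smoothness

**THEOREM 2** *Let Assumptions 1–4 hold. If $\gamma=0$, let $\kappa/L$ be below a constant depending only on $s$ and $r_0$. Suppose that $s<s^*(q,\gamma)$, or that $s=s^*(q,\gamma)$ and either $\gamma=0$ or $\gamma>q/(2q+1)$. Then there are $c>0$ and decision problems with losses in $[0,1]$ such that*

$$R_n\le R_n^G-c\quad\text{for all large }n.$$

*Moreover, no kernels satisfy (5) along any subsequence. The same is true of (4), even when it is restricted to normal errors.*

The proof is in Appendix D. The following count explains the two exponents. A component of the link with amplitude $n^{-1/2}$ can have frequency $K\asymp n^{1/(2s)}$. The rest of the link may locate $\theta$ only to within $\delta\asymp n^{\gamma-1/2}$. This leaves about $K^q\delta^{q-1}$ orthogonal waves in play, and $s_1$ is the smoothness at which their number equals $n$. The exponent $s_2$ marks the point below which a link of strength $n^{-\gamma}$ can be undetectable (Ingster & Suslina, 2003), so that $\theta$ cannot be located at all.

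**Remark 2** Take $s=2$, which corresponds to the usual two derivatives. For $q\le3$, Theorem 1 holds with no condition on the strength. For $q\ge4$, its conclusion holds when

$$\gamma<\min\Big\{\frac49,\ \frac{q+2}{4(q-1)}\Big\}$$

and fails when $\gamma$ exceeds this value.

### 3.3 Theory for the parameters and the link function

Let $\gamma=0$ and $s>1$, and fix $V$ and $\vartheta_0\in\Xi_n$, neither depending on $n$. Put $u=z^T\theta_0$, with range $\mathcal U$, and let the columns of $\Pi_0$ be an orthonormal basis of $\theta_0^\perp$. Define

$$\Theta=\begin{pmatrix}\beta-\beta_0\\ \Pi_0^T\theta\end{pmatrix},\qquad \Delta(x,z)=\begin{pmatrix}x\\ \phi_0'(u)\Pi_0^Tz\end{pmatrix}.$$

Let $\mathcal H_1\subset\mathcal H$ consist of the functions of $u$, and let $\psi(u)$ be the componentwise projection of $\Delta$ on $\mathcal H_1$. Denote the Gram matrix of $\Delta-\psi$ by $\Omega_e$. This is the efficient information in Theorem 1 of Cai & Wang (2016), written in coordinates for the unit sphere.

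**THEOREM 3** *In this setting, under Assumptions 1–4, $\Omega_e$ is nonsingular. For any $c>0$, restrict $\Xi_n$ by*

$$|\beta-\beta_0|+|\theta-\theta_0|\le n^{-1/2}\log n,\qquad \sup_{\mathcal U}|\phi-\phi_0|\le n^{-c}.$$

*On this set, Theorem 1 holds with (2) replaced by the two independent observations*

$$\hat\Theta\sim N(\Theta,n^{-1}\Omega_e^{-1}),\qquad \mathbb Y_1(f)=\sqrt n\,\langle\phi+\Theta^T\psi,f\rangle+\mathbb W(f),\quad f\in\mathcal H_1.$$

The proof is in Appendix E.

**Remark 3** Let $U_j=Z_j^T\theta_0$ and $Q(u)\,du=E\sum_j(V^{-1})_{jj}1(U_j\in du)$. For $f\in\mathcal H_1$,

$$\|f\|^2=\int Qf^2\,du+E\sum_{j\ne k}(V^{-1})_{jk}f(U_j)f(U_k).$$

If the pairs $(U_j,U_k)$ have bounded densities and $f$ is supported on an interval of length $h$, the last term is $O(h)\int f^2$. At fine scales, $\mathbb Y_1$ is therefore white noise with variance $\{nQ(u)\}^{-1}$. The function $Q$ is the $Q_3$ that appears in the kernel variance of Cai & Wang (2016). Theorem 3 shows that it describes the experiment itself, whichever estimator is used.

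## 4 Concluding remarks

We have found the critical smoothness at which covariance-based Gaussian efficiency bounds become valid for all bounded losses in model (1). The index structure lowers it from the $q$-variate value $q/2$ to $q/(q+1)$, and the gain is lost as the link flattens.

The results have several limits. The covariate distribution is known, and our moment conditions are stronger than those of Cai & Wang (2016). The boundary case $s=s^*$ is left open for $0<\gamma\le q/(2q+1)$. The loss in Theorem 2 is constructed for the purpose, so familiar losses may still have Gaussian minimax risks below $s^*$. Finally, the transformation uses finite nets and is not proposed as a practical algorithm, and we report no numerical study.

## A Assumptions

**ASSUMPTION 1** The law of $W$ is known and does not depend on $n$, and $1\le m\le\bar m$. The $z$-marginal of $\nu$ is supported on a compact convex set $\mathcal Z\subset\mathbb R^q$, $q\ge2$, where it has a density $f_Z$ bounded away from zero and infinity. The origin and units are chosen so that $\{|z|\le2r_0\}\subset\mathcal Z\subset[-\pi,\pi]^q$ for some $r_0>0$.

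**ASSUMPTION 2** The covariates $X_j$ are bounded. With $\tilde x=x-E_\nu(x\mid z)$, the matrix $\int\tilde x\tilde x^Td\nu$ is nonsingular.

**ASSUMPTION 3** The eigenvalues of $V(W)$, which may depend on $n$, lie between two fixed positive constants.

**ASSUMPTION 4** The class $\mathcal P_n$ consists of the conditional error laws with

$$E(e\mid W)=0,\qquad E(|e|^r\mid W)\le C_r\ \ (r=2,3,\dots),\qquad \{E\|\mathrm{cov}(e\mid W)-V\|^4\}^{1/4}\le n^{-1/4}\log n.$$

The constants $C_r$ are large enough to accommodate the normal laws with covariances as in Assumption 3.

No smoothness of $f_Z$ is assumed. Nothing is assumed about the joint law of different visits, so some covariates may be constant within a subject. Two consequences are used repeatedly. By convexity, a ball of radius $h\le C$ centered in $\mathcal Z$ has $\nu$-mass at least $ch^q$. By Assumption 2, if $g=x^Tb+f(z)$, then

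$$|b|\le C\|g\|_2,\qquad \|f\|_r\le C\|g\|_r\quad(2\le r\le\infty). \tag{6}$$

Throughout, $n$ is large. The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $\vartheta$ or $P$, and they depend on $V$ only through its eigenvalue bounds.

## B Proof of Theorem 1: the local transformation

Write $\mathsf n_\alpha$ for the $N(\alpha,I_d)$ density and $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$.

We first study one step. Let $v_0=0,v_1,\dots,v_J$ be $\mathbb R^d$-valued functions of an observation $O$ with density $\pi$, and let $\Phi_\tau$ be the flow of (3). For $\alpha\in\mathbb R^d$ and constants $\rho_1\le\dots\le\rho_J=\rho$, put

$$a_\tau=\alpha^Tv_\tau,\qquad \Gamma=\sum_j|a_j-a_{j-1}|,\qquad R=\sum_j\rho_j|a_j-a_{j-1}|,\qquad \epsilon=E_\pi\int_0^J(1-a_\tau)\dot v_\tau\,d\tau.$$

The *forward step* draws $\xi\sim N(\alpha,I)$ independently of $O$ and returns $y=\Phi_J(\xi)$. Let $\pi_0$ be a density with $E_{\pi_0}v_J=0$. Given $y$, the *backward step* draws $O$ with density proportional to $(1+v_J^Ty)_+\pi_0$ and returns $O$ and $\xi=\Phi_J^{-1}(y)$. Sampling from the positive part of a signed kernel is also used by Lou et al. (2024).

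**LEMMA 1** *Suppose that $|v_j|\le\rho_j$, $J\rho\le1$, $\Gamma\le1/4$ and $E_\pi v_jv_j^T\preceq\sigma^2I$. The following bounds hold with constants depending only on $\chi$.*

*(a) In the forward step,*

$$d_{TV}\{\mathcal L(y),N(\alpha+\epsilon,I)\}\le C\big[J\sigma\{E_\pi(R+\Gamma^2)^2\}^{1/2}+|\epsilon|^2+e^{-c/\rho^2}\big].$$

*(b) Let $\mathbb F$ be the law of $(\xi,O,y)$ in the forward step, and let $\mathbb B$ be its law in the backward step from $y\sim N(\alpha',I)$. Then*

$$H^2(\mathbb F,\mathbb B)\le C\Big[\int\{\sqrt\pi-(1+a_J/2)\sqrt{\pi_0}\}^2+E_{\pi_0}(R+\Gamma^2)^2+|\alpha'-\alpha|^2+e^{-c/\rho^2}\Big].$$

*Proof.* Fix $O$. The velocity in (3) has norm at most $C\rho$ and Lipschitz constant at most $C\rho^2$. Hence the maps $y\mapsto y_t=\Phi_t\Phi_\tau^{-1}(y)$ are $C$-Lipschitz and move points by at most $C$. Define

$$M_\tau(y)=\exp\{-\alpha^T(y-\Phi_\tau^{-1}y)\}=\exp\Big\{-\int_0^\tau\dot a_t\,\chi(v_t^Ty_t)\,dt\Big\}.$$

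We have $|\chi(w)-1|\le C|w|$, $|v_t^Ty_t|\le\Gamma+|v_t^T(y-\alpha)|+C|v_t|$ and $\int|\dot a_t||v_t|\,dt\le R$. Therefore

$$M_\tau\le C,\qquad|\nabla M_\tau|\le CR,\qquad\|M_\tau-1+a_\tau\|_{L^4(\mathsf n_\alpha)}\le C(R+\Gamma^2). \tag{7}$$

Put $w=v_\tau^Ty$, $\lambda(w)=1-(1+w)\chi(w)$ and $\tilde\varrho_\tau=(1+w)M_\tau\mathsf n_\alpha$. The function $M_\tau\mathsf n_\alpha/\mathsf n_0$ depends on $(\tau,y)$ only through $\Phi_\tau^{-1}y$, so it is constant along trajectories. Also $\partial_\tau\{(1+w)\mathsf n_0\}=-\mathrm{div}(\mathsf n_0\dot v_\tau)$. It follows that

$$\partial_\tau\tilde\varrho_\tau+\mathrm{div}\{\tilde\varrho_\tau\chi(w)\dot v_\tau\}=-\frac{M_\tau\mathsf n_\alpha}{\mathsf n_0}\,\mathrm{div}\{\lambda(w)\mathsf n_0\dot v_\tau\}, \tag{8}$$

$$\mathrm{div}\{\tilde\varrho_\tau\chi(w)\dot v_\tau\}=\mathrm{div}(M_\tau\mathsf n_\alpha\dot v_\tau)-\mathrm{div}\{\lambda(w)M_\tau\mathsf n_\alpha\dot v_\tau\}. \tag{9}$$

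The two terms containing $\lambda$ vanish for $|w|\le1/2$ and are bounded by $C\{1+|\dot v_\tau^T(y-\alpha)|\}\mathsf n_\alpha$. Under $\mathsf n_\alpha$, the variable $w$ is normal with mean in $[-1/4,1/4]$ and variance at most $\rho^2$. So the $L^1$ norms of these terms, integrated over $\tau\le J\le1/\rho$, are at most $Ce^{-c/\rho^2}$. We write $\simeq$ for equality up to an $L^1$ error of this size.

The density $\varrho_\tau$ of $\Phi_\tau(\xi)$ solves (8) with right side zero and the same initial value. Transport by a flow preserves $L^1$ norms, so Duhamel's formula gives the first relation below. Integrating (8) and (9) gives the second:

$$\varrho_J\simeq\tilde\varrho_J\simeq\mathsf n_\alpha-\mathrm{div}\Big(\mathsf n_\alpha\int_0^JM_\tau\dot v_\tau\,d\tau\Big). \tag{10}$$

Average (10) over $O$. The right side becomes $\mathsf n_\alpha-\mathrm{div}(\mathsf n_\alpha\epsilon)-\mathrm{div}(\mathsf n_\alpha U)$, where

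$$U(y)=\int_0^JE_\pi\{(M_\tau-1+a_\tau)\dot v_\tau\}\,d\tau.$$

The first two terms together are within $C|\epsilon|^2$ of $\mathsf n_{\alpha+\epsilon}$ in $L^1$. For the third, the Cauchy–Schwarz inequality and Gaussian integration by parts give

$$\|\mathrm{div}(\mathsf n_\alpha U)\|_{L^1}^2\le\int\{(y-\alpha)^TU-\mathrm{div}\,U\}^2\mathsf n_\alpha\le\int(|U|^2+\|\nabla U\|_F^2)\,\mathsf n_\alpha.$$

For any scalar $F(O)$ we have $|E_\pi(F\dot v_\tau)|\le2\sigma(E_\pi F^2)^{1/2}$. Apply this to $M_\tau-1+a_\tau$ and to each partial derivative of $M_\tau$. By (7), the last integral is at most $CJ^2\sigma^2E_\pi(R+\Gamma^2)^2$. This proves (a).

For (b), changing $\alpha'$ to $\alpha$ changes $\mathbb B$ by at most $|\alpha'-\alpha|$ in Hellinger distance, so let $\alpha'=\alpha$. Under both laws $\xi$ is the same function of $(O,y)$. Put $w=v_J^Ty$. By (10), the density of $(O,y)$ under $\mathbb F$ is $\simeq\pi M_J(1+w)_+\mathsf n_\alpha$. The normalizing constant in the backward step is $1+E_{\pi_0}(1+w)_-$, so the density under $\mathbb B$ is $\simeq\pi_0(1+w)_+\mathsf n_\alpha$. Since $H^2$ is at most the $L^1$ distance, it remains to bound

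$$\iint(\sqrt{\pi M_J}-\sqrt{\pi_0})^2(1+w)_+\mathsf n_\alpha.$$

Write

$$\sqrt{\pi M_J}-\sqrt{\pi_0}=\sqrt{M_J}\,\{\sqrt\pi-(1+a_J/2)\sqrt{\pi_0}\}+\sqrt{\pi_0}\,\{\sqrt{M_J}(1+a_J/2)-1\}.$$

The last braces are bounded in absolute value by $|M_J(1+a_J/2)^2-1|\le C(|M_J-1+a_J|+\Gamma^2)$. Now use (7) and $\|1+w\|_{L^2(\mathsf n_\alpha)}\le C$. ∎

**LEMMA 2** *Fix $\mu_0\in\mathcal H$, a totally bounded set $\mathcal D\subset\mathcal H$, and $\eta=n^{-c_*}$ with $0<c_*\le1/4$. Suppose that linear operators $T_0=0,T_1,\dots$ on $\mathcal H$ satisfy, for $2^j\le n$, $f\in\mathcal H$ and $g\in\mathcal D$,*

$$\|T_jf\|_r\le C\|f\|_r\ \ (r=2,4,\infty),\qquad\|T_jf\|_\infty\le C2^{j/2}\|f\|_2, \tag{11}$$

$$\|g\|_\infty\le\eta,\qquad\|g\|_4\le\eta n^{-1/4},\qquad\|g-T_jg\|_2\le\eta2^{-j/2}. \tag{12}$$

*Then, for any number $n'\le n$ of subjects, kernels as in (4) and (5) exist over the regression functions $\mu_0+\mathcal D$. Their errors tend to zero uniformly in $\mu_0$, $\mathcal D$ and $n'$.*

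*Proof.* Let $\mathcal H_0$ be spanned by a finite $n^{-2}$-net contained in $\mathcal D$. Let $\mu_0+g$ be the true regression function, and let $b$ be a net point within $n^{-2}$ of $g$. The kernels do not use $b$. Take $B=\eta^{-1/20}$, so that $J_i\le B$ and $\log n\le B$.

*One forward step.* By Assumption 4, truncation at $B$ changes the first two conditional moments by $O(n^{-2})$. Hence

$$E(\zeta\mid W)=V^{-1}g(W)+O(n^{-2}),\qquad\{E\|E(\zeta\zeta^T\mid W)-V^{-1}\|^4\}^{1/4}\le CBn^{-1/4}. \tag{13}$$

Apply Lemma 1 at step $i$ with $\alpha=\sqrt i\,b$, so that $a_j=\zeta^T(T_jb)(W)$. (When $J_i=0$ the flow is the identity and the exponential terms are absent.) By (11) we may take $\rho_j=CB(2^j/i)^{1/2}\le CB^{-2}$ and $\sigma=CBi^{-1/2}$. Also $\Gamma\le CB^2\eta$, so the conditions of Lemma 1 hold. By (11) and (12),

$$(ER^2)^{1/2}\le CB^3\eta\,i^{-1/2},\qquad(E\Gamma^4)^{1/2}\le CB^4\eta^2n^{-1/2}\le CB^3\eta\,i^{-1/2}.$$

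These two bounds use only $|\zeta|\le CB$ and the law of $W$.

Let $T_\tau$ interpolate the $T_j$ linearly, and define $A_i$ on $\mathcal H_0$ by

$$2\langle f,A_ih\rangle=\langle T_Jf,h\rangle-\langle f,T_Jh\rangle-\int_0^J\{\langle\dot T_\tau f,T_\tau h\rangle-\langle T_\tau f,\dot T_\tau h\rangle\}\,d\tau. \tag{14}$$

It is skew-symmetric, with norm at most $CB$. For a unit vector $f\in\mathcal H_0$, (13) and Hölder's inequality with exponents $2,4,4$ give

$$\begin{aligned}\sqrt i\,\langle\epsilon,f\rangle&=\langle T_Jf,b\rangle-\int_0^J\langle\dot T_\tau f,T_\tau b\rangle\,d\tau+O(B^2\eta n^{-1/2})\\&=\langle f,A_ib\rangle+\tfrac12\langle f,b\rangle-\tfrac12\langle f-T_Jf,\,b-T_Jb\rangle+O(B^2\eta n^{-1/2}).\end{aligned}$$

Since $2^{J+1}>i/B^6$, we have $\|b-T_Jb\|\le CB^3\eta\,i^{-1/2}$. Thus

$$\epsilon=i^{-1/2}(b/2+A_ib)+O(B^3\eta/i).$$

Put $\alpha'=e^{A_i/i}\sqrt{i+1}\,b$. Expanding the exponential gives $|\alpha+\epsilon-\alpha'|\le CB^3\eta/i$. By Lemma 1(a), if $\xi_i\sim N(\sqrt i\,b,I)$, then the law of $\xi_{i+1}$ is within $\eta_i=CB^5\eta/i$ of $N(\sqrt{i+1}\,b,I)$.

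*The forward kernel.* We have $\sum_i\eta_i\le C\eta^{1/2}$, and the law of $\xi_1$ is within $C\eta$ of $N(b,I)$. Markov kernels contract total variation, so the law of $\xi_{n'+1}$ is within $C\eta^{1/2}$ of $N(\sqrt{n'}\,b,I)$. Add $\sqrt{n'}\mu_0$ and independent white noise on $\mathcal H_0^\perp$. Since $\sqrt n\|b-g\|\to0$, this proves (4).

*The backward kernel.* Let $\pi$ and $\pi_0$ be the densities of one subject with $N(0,V)$ errors and regression functions $\mu_0+g$ and $\mu_0$. By symmetry, $E_{\pi_0}v_J=0$. Subtract $\sqrt{n'}\mu_0$ from the Gaussian observation and project on $\mathcal H_0$. Then, for $i=n',\dots,1$, apply the rotation $e^{A_i/i}$ followed by the backward step. At a cost of $o(1)$, we may suppose that the starting law is $N(\sqrt{n'+1}\,b,I)$.

A second-order expansion of the root of the normal density gives

$$\Big[\int\{\sqrt\pi-(1+a_J/2)\sqrt{\pi_0}\}^2\Big]^{1/2}\le C(\|g\|_4^2+\|g-T_Jb\|_2+n^{-2})\le CB^3\eta\,i^{-1/2}.$$

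Lemma 1(b) therefore yields $H^2(\mathbb F,\mathbb B)\le CB^6\eta^2/i\le C\eta_i$ at step $i$.

For comparison, construct an ideal forward chain. Start it from $N(b,I)$, and after each step correct $\xi_{i+1}$ to have exactly the law $N(\sqrt{i+1}\,b,I)$ by maximal coupling. The $i$th correction acts with probability at most $\eta_i$, and the observations $O_i$ remain independent with density $\pi$. Read backward, this chain is Markov, with transitions from $\xi_{i+1}$ to $(\xi_i,O_i)$. Let $h_i(\xi_{i+1})$ be the squared Hellinger distance between this transition and ours. The two joint laws have the same $\xi_{i+1}$-marginal, so

$$Eh_i\le C\{\eta_i+H^2(\mathbb F,\mathbb B)\},\qquad\sum_iEh_i\le C\eta^{1/2}.$$

Let $L_i$ be the square root of the ratio of our transition density to the ideal one. Under the ideal backward chain, $L_i-1$ has conditional mean $-h_i/2$ and conditional second moment at most $h_i$. Hence $\sum(L_i-1)$ and $\sum(L_i-1)^2$ tend to zero in probability, and $\prod L_i^2\to1$ in probability. The total variation distance between the two chains is $E(1-\prod L_i^2)_+\to0$. This proves (5). ∎

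## C Proof of Theorem 1: the pilot estimator and the smoothers

Let $s>s^*$. If $s=q/2$, we may decrease $s$ slightly and increase $L$, which enlarges $\Xi_n$. Two cases remain.

- If $s>q/2$, put $\delta=2$.
- If $\max(s_1,s_2)<s<q/2$ and $\gamma<1/2$, put $\delta=n^{\gamma-1/2+\varepsilon_0}$ for a small $\varepsilon_0>0$.

In both cases $s_0=\min(s,1)>1/2$. Let $g$ be the difference of two regression functions from $\Xi_n$. By (6), Hölder continuity and the lower bound on the mass of balls,

$$\|g\|_\infty\le C\|g\|_2^{2s_0/(2s_0+q)}. \tag{15}$$

Replacing $(\theta,\phi)$ by $(-\theta,\phi(-\,\cdot))$ preserves $\Xi_n$ and $\mu_\vartheta$. Statements about $\theta$ are made up to this replacement.

**LEMMA 3** *From half of the subjects, or from the corresponding Gaussian experiment, one can compute a finitely valued estimator $\vartheta_0\in\Xi_n$ such that, with probability tending to one uniformly,*

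$$|\theta-\theta_0|\le2\delta,\qquad\|\mu_\vartheta-\mu_{\vartheta_0}\|_4\le n^{-1/4-c}. \tag{16}$$

*Proof.* Write $S\prec S'$ if $\Pr(|S|>n^\varepsilon S')\le n^{-r}$ for all $\varepsilon,r>0$ and large $n$, uniformly. Polynomially many such bounds hold simultaneously. Split the observations into four independent parts of comparable size. In the Gaussian experiment this is done by adding and subtracting independent noise. Put $f(z)=\phi(z^T\theta)$, and fix an $n^{-10}$-net of the unit sphere, called the grid.

*Linear functionals.* For bounded $w$, let $\hat F(w)$ be the average of $\sum_jw(X_{ij},Z_{ij})Y_{ij}$ over the subjects in one part. Rosenthal's inequality gives

$$\hat F(w)-\int w\mu_\vartheta\,d\nu\prec n^{-1/2}\|w\|_2+n^{-1}\|w\|_\infty. \tag{17}$$

In the Gaussian experiment, the same bound is obtained by evaluating the process at the Riesz representer of $g\mapsto\int wg\,d\nu$. Taking $w=\tilde x$ yields $\hat\beta$ with $|\hat\beta-\beta|\prec n^{-1/2}$. Subtracting $\hat\beta^T\int wx\,d\nu$ from $\hat F(w)$ then estimates $\int wf\,d\nu$ with the bound (17).

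*The index.* If $s>q/2$, take any fixed $\hat\theta$. Otherwise we use a quadratic version of the average derivatives of Härdle & Stoker (1989). Let $w_0$ be a smooth radial probability density that is positive exactly on $\{|z|<2r_0\}$, and let $w_1$ be its one-dimensional marginal. Since $f$ is constant in directions orthogonal to $\theta$, the vector

$$D(\omega)=\int f(z)\,\nabla\{w_0(z)e^{\mathrm i\omega^Tz}\}\,dz$$

is a complex multiple of $\theta$. Let $\mathcal L_1=\{-1,0,1\}$, and let $\mathcal L_k=\{l\in\mathbb Z:k/2<|l|\le k\}$ for $k=2,4,8,\dots$. For a unit vector $\theta'$,

$$S(\theta',k)=k^{-2}\sum_{l\in\mathcal L_k}D(l\theta')D(l\theta')^*=\lambda(\theta',k)\,\theta\theta^T,\qquad\lambda\ge0.$$

Up to a constant, the numbers $\theta^TD(l\theta)$ are the Fourier coefficients of the distribution $\phi'w_1=(\phi w_1)'-\phi w_1'$ on the circle. Jackson's theorem therefore gives $\lambda(\theta,k)\le Ck^{-2s}$. For a lower bound, let $\bar\phi$ be the mean of $\phi$ on $[-r_0,r_0]$. Let $G(u)=\int_{-r_0}^u(\phi-\bar\phi)$ on this interval and $G=0$ elsewhere. The function $G/w_1$ has Sobolev $H^1$ norm at most $C\varsigma(\phi)$, and its pairing with $\phi'w_1$ is $-\varsigma(\phi)^2$. Hence $\sum_k\lambda(\theta,k)\ge cn^{-2\gamma}$.

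It follows that some $k\le k_*=Cn^{\gamma/s}$ has $\lambda(\theta,k)\ge cn^{-2\gamma}/\log n$. Here $k_*\le n$. Since $\lambda(\cdot,k)$ is $Ck^2$-Lipschitz, the lower bound also holds at a grid point.

Estimate the two factors $D$ in $S$ from the first and second parts respectively, and let $\hat S$ be the real symmetric part of the result. For any coefficient vector $(c_l)$ of norm one, each coordinate of

$$k^{-1}\sum_{l\in\mathcal L_k}c_l\,\nabla\{w_0(z)e^{\mathrm ilz^T\theta'}\}/f_Z(z)$$

has $L^2$ norm at most $C$ and supremum norm at most $C\sqrt k$. By (17), every unit linear combination of the errors in $D/k$ is thus $\prec n^{-1/2}$. Apply this to the two linear terms of $\hat S-S$, and apply it conditionally on the first part to the product of the errors. This gives

$$\|\hat S-S\|\prec(\lambda/n)^{1/2}+\sqrt k/n. \tag{18}$$

The condition $s>s_2$ is equivalent to $\sqrt{k_*}/n\le n^{-2\gamma-c}$ for some $c>0$. Choose $(\tilde\theta,\tilde k)$ to maximize the largest eigenvalue of $\hat S$ over the grid and over dyadic $k\le k_*$. By (18), with probability tending to one,

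$$\lambda(\tilde\theta,\tilde k)\ge cn^{-2\gamma}/\log n\ge n^{-1}.$$

Put $\delta_0=n^{\gamma-1/2}$. If $\tilde k\le1/\delta_0$, let $\hat\theta$ be the leading eigenvector of $\hat S$. Its error is at most $C\|\hat S-S\|/\lambda\prec\delta_0+\delta_0^{3/2}$. If $\tilde k>1/\delta_0$, let $\hat\theta=\tilde\theta$, and let $t$ be the length of the component of $\tilde\theta$ orthogonal to $\theta$. The function $f$ is constant along that component. Integrating by parts $r$ times along it gives

$$n^{-1}\le\lambda(\tilde\theta,\tilde k)\le C(r)\,\tilde k\,(\tilde kt)^{-2r}.$$

As $r$ is arbitrary, $t\prec1/\tilde k\le\delta_0$. In either case, after rounding $\hat\theta$ to the grid, $|\hat\theta-\theta|\le\delta$ with probability tending to one.

*Candidates.* For each grid point $\theta'$, write $\nu(I)=\nu\{z^T\theta'\in I\}$. Cover the range of $z^T\theta'$ by consecutive intervals with $n\nu(I)|I|^{2s_0}=1$, letting the last one overlap its predecessors. Their total length is bounded. Since $\nu(I)\ge c|I|^q$, each has length at most $Cn^{-1/(2s_0+q)}$. Estimating the mean of $f$ over each slab from the third part gives a histogram $\hat f_{\theta'}$. For the grid point nearest to $\theta$, (17) yields

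$$\|\hat f_{\theta'}-f\|_4^4\prec\sum_I\nu(I)\big[|I|^{4s_0}+\{n\nu(I)\}^{-2}\big]+n^{-10}=\frac2n\sum_I|I|^{2s_0}+n^{-10}\le n^{-1-c}.$$

Take a finite $n^{-1}$-net, in the supremum norm, of $\{\mu_{\vartheta'}:\vartheta'\in\Xi_n\text{ has index within }\delta\text{ of }\hat\theta\}$. Replace each $x^T\hat\beta+\hat f_{\theta'}$ by the net point nearest to it in $L^4$. This produces polynomially many candidates. With probability tending to one, some candidate $\mu_*$ is within $r_n=n^{-1/4-c}$ of $\mu_\vartheta$ in $L^4$.

*Selection.* We select on the fourth part, in the manner of Goldenshluger (2009). For each nonzero difference $g$ of two candidates, put $w_g=g^3/\|g\|_4^3$, so that $\|w_g\|_{4/3}=1$. For a small $\varepsilon>0$, put

$$t_g=n^\varepsilon\Big(\frac{\|g\|_\infty}{\sqrt n\,\|g\|_4}+\frac{\|g\|_\infty^3}{n\|g\|_4^3}\Big).$$

Choose a candidate $\mu_0$ such that $|\hat F(w_g)-\int w_g\mu_0\,d\nu|\le r_n+t_g$ for all $g$, or any candidate if none qualifies. By (17), $\mu_*$ qualifies with probability tending to one. Then $g=\mu_0-\mu_*$, if nonzero, satisfies $\|g\|_4\le2r_n+2t_g$. Since $\|g\|_\infty\le C$, this implies

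$$\|g\|_4\le Cr_n+Cn^{\varepsilon-1/4}\|g\|_\infty^{1/2}.$$

In particular $\|g\|_4\le n^{-1/8}$, so (15) gives $\|g\|_\infty\le n^{-c}$ with $c$ independent of $\varepsilon$. Substituting this bound and taking $\varepsilon$ small proves (16). ∎

**LEMMA 4** *Fix $\vartheta_0\in\Xi_n$, and let $\mathcal D$ be the set of differences $\mu_\vartheta-\mu_{\vartheta_0}$ with $\vartheta\in\Xi_n$ satisfying (16). If $\varepsilon_0$ is small enough, there are operators satisfying (11) and (12), with constants independent of $\vartheta_0$.*

*Proof.* The first two bounds in (12) follow from (15) and (16). For $2^j\le\sqrt n$, take $T_j=0$. The third bound then follows from (16).

Now let $k=2^j\in(\sqrt n,n]$, and define the Euclidean norm

$$|z|_*^2=(z^T\theta_0)^2+\delta^2|z|^2.$$

Let $\mathcal B_z$ be the intersection of $\mathcal Z$ with the $|\cdot|_*$-ball about $z$ whose radius $h(z)$ makes $\nu(\mathcal B_z)=1/k$. Since $|z|_*\le3|z|$, we have $h(z)\le Ck^{-1/q}$. Let $S_kf(z)$ be the value at $z$ of the $L^2(\mathcal B_z,\nu)$-projection of $f$ on the polynomials of degree less than $s$. Put $T_j(x^Tb+f)=x^Tb+S_kf$.

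On any convex body, the squared supremum of a polynomial of bounded degree is at most a constant times its mean square. By affine invariance and John's theorem, the constant does not depend on the body. Hence

$$|S_kf(z)|\le Ck\int_{\mathcal B_z}|f|\,d\nu. \tag{19}$$

Stone's lemma (Györfi et al., 2002, Lemma 6.2) concerns a finite measure on a $q$-dimensional Euclidean space. It states that, for every $z'$, the points $z$ for which the ball centered at $z$ and passing through $z'$ has mass at most $t$ form a set of mass at most $C(q)t$. Thus $\nu\{z:z'\in\mathcal B_z\}\le C/k$. Together with (6), (19), Jensen's inequality and Fubini's theorem, this proves (11).

If $|\theta-\theta_0|\le2\delta$, then $|z^T\theta|\le3|z|_*$. Taylor's theorem and (19) therefore give $|g-T_jg|\le Ch(z)^s$ for $g\in\mathcal D$. It remains to show that $k\int h^{2s}d\nu\le n^{-c}$. When $s>q/2$, this follows from $h\le Ck^{-1/q}$.

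Let $s<q/2$. For $t\le C$, the set $\mathcal Z$ can be covered by $C(t^{-1}+\delta^{q-1}t^{-q})$ sets of $|\cdot|_*$-diameter at most $t$. Any of them that contains a point with $h(z)>t$ has mass at most $1/k$. With $t_0=(\delta^{q-1}/n)^{1/q}$, we obtain

$$k\int h^{2s}d\nu\le Cnt_0^{2s}+C\int_0^{Ck^{-1/q}}t^{2s-2}\,dt+C\delta^{q-1}\int_{t_0}^\infty t^{2s-1-q}\,dt\le Cnt_0^{2s}+Ck^{-(2s-1)/q}.$$

Finally, $nt_0^{2s}=n^{1-s/s_1+O(\varepsilon_0)}$, which is a negative power of $n$ because $s>s_1$. ∎

*Completion of the proof of Theorem 1.* Let the halves have sizes $n_1$ and $n_2$. Compute the pilot from the first half, and apply the forward kernel of Lemma 2 to the second. By Lemmas 3 and 4, the joint law of the first half and the output is within $o(1)$ of $P_{n_1,\vartheta}\otimes G_{n_2,\vartheta}$. Now compute the pilot from the Gaussian component and transform the first half. The result $(\mathbb Y^{(1)},\mathbb Y^{(2)})$ has law within $o(1)$ of $G_{n_1,\vartheta}\otimes G_{n_2,\vartheta}$. The combination $(n_1/n)^{1/2}\mathbb Y^{(1)}+(n_2/n)^{1/2}\mathbb Y^{(2)}$ proves (4).

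Splitting (2) into two independent parts and using the backward kernels in the same way proves (5). Finally, (4) gives $R_n\le R_n^G+o(1)$. Since $\mathcal P_n$ contains the normal law, (5) gives $R_n^G\le R_n+o(1)$. ∎

*Proof of Corollary 1.* With probability tending to one, both $\hat V$ and $(1-k/n)\hat V$ are within $n^{-1/4}\log n$ of $\Sigma$. Condition on the first $k$ subjects. Apply (4) to the others, with working covariance $(1-k/n)\hat V$ and with $\kappa/2$ in place of $\kappa$. After rescaling, the output approximates experiment (2) with sample size $n$ and $V=\hat V$. A nearly minimax rule for that experiment has risk at most $R_n^G(\hat V)+o(1)$.

By (5), that experiment can generate normal data with covariance $\hat V$. By (4), such data can generate experiment (2) with $V=\Sigma$. Hence $R_n^G(\hat V)\le R_n^G(\Sigma)+o(1)$. All errors are uniform, because Theorem 1 allows $V$ to depend on $n$. ∎

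## D Proof of Theorem 2 on the critical smoothness

Decreasing $\gamma$ shrinks $\Xi_n$, so any $\gamma\ge1/2$ may be replaced by a value in $(q/(2q+1),1/2)$. It then suffices to treat two cases, both with $\gamma<1/2$.

- Case I: $s<s_1$, or $\gamma=0$ and $s=s_1$.
- Case II: $1/2<s\le q/2$ and $\gamma>2s/(4s+1)$.

We use the following fact twice. If $T$ is a linear map of norm at most $t$, then white noise with shift $Tc$ can be generated from $y\sim N(tc,I)$. One simply adds independent Gaussian noise to $Ty/t$.

**The parameters.** Let $c_1,c_2,a\in(0,1)$ be small constants, chosen in this order. Put $A=\sqrt n/a$ and $K=\lfloor c_1A^{1/s}\rfloor$. Let $K'=\lfloor c_2Kn^\gamma/A\rfloor$ in Case I and $K'=K$ in Case II. Define

$$\mathcal F=\{\omega\in\mathbb Z^q:K<\omega_1\le2K,\ |\omega_l|\le K'\text{ for }l\ge2\},\qquad N=|\mathcal F|.$$

In Case II, $N\ge K^q$. In Case I, $N\ge K(c_2Kn^\gamma/A)^{q-1}$, which is of larger order than $n$ if $s<s_1$ and is of order $A^2$ in the boundary case. Thus in all cases

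$$N\ge c_3n/a^2, \tag{20}$$

where $c_3>0$ does not depend on $a$.

The functions $f_\omega(z)=\sqrt2\cos(\omega^Tz)$, $\omega\in\mathcal F$, are orthonormal for the uniform distribution on $\mathbb T=[-\pi,\pi]^q$. For $\omega\in\mathcal F$ and $\iota=\pm1$, take

$$\beta=0,\qquad\theta=\omega/|\omega|,\qquad\phi(u)=\phi_\circ(u)+\iota\sqrt2A^{-1}\cos(|\omega|u). \tag{21}$$

Put $\kappa_n=C\kappa n^{-\gamma}$ with $C$ large. In Case I, let $\phi_\circ(u)=\kappa_n\sin u$ and $k=1$. In Case II, let

$$\phi_\circ(u)=\kappa_n\sum_{|l|\le Ck}\sigma_l\Lambda(ku-l),\qquad k=\lfloor c\kappa_n^{-1/s}\rfloor.$$

Here the $\sigma_l$ are arbitrary signs, and $\Lambda\ne0$ is smooth, supported in $(0,1)$ and of mean zero. The constants can be chosen so that $\varsigma(\phi_\circ)\ge2\kappa n^{-\gamma}$ and $\|\phi_\circ\|_{C^s}\le L/2$. When $\gamma=0$, this uses the condition on $\kappa/L$. The cosine term in (21) has size $o(n^{-\gamma})$ and $C^s$ norm at most $Cc_1^s$. So all these parameters belong to $\Xi_n$. Note also that $k/K\le n^{-c}$.

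**The decision problem.** An action is a vector $d\in\mathbb R^{\mathcal F}$ with

$$\Big\|\sum_\omega d_\omega f_\omega\Big\|_{L^{4/3}(\mathbb T)}\le C_0(nN)^{1/4}, \tag{22}$$

where $C_0$ is a large constant. At a parameter (21), the *gain* is $\iota\sin d_\omega$ and the loss is $(1-\iota\sin d_\omega)/2$. The loss is zero at all other parameters. Below, $C$, $C_0$ and $c_0$ do not depend on $a$ or $c_2$.

**A rule based on the data.** Put

$$\hat d_{\omega'}=n^{-1/2}\sum_{i,j}Y_{ij}\frac{w_0(Z_{ij})}{f_Z(Z_{ij})}f_{\omega'}(Z_{ij}),\qquad\omega'\in\mathcal F,$$

with $w_0$ as in Appendix C. Its mean is $\sqrt n\int\mu_\vartheta w_0f_{\omega'}\,dz$. Since $k/K\le n^{-c}$, repeated integration by parts shows that $\phi_\circ$ contributes less than any power of $n$ to this mean. Hence $E\hat d_\omega=\iota a+o(1)$. The summands for different subjects are independent and have bounded third moments. Expanding the characteristic function gives, uniformly over (21) and $\mathcal P_n$,

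$$E(\iota\sin\hat d_\omega)=e^{-\mathrm{var}(\hat d_\omega)/2}\sin a+o(1)\ge c_0a.$$

We check that $\hat d$ satisfies (22) with probability tending to one. Write $F=\sum_{\omega'}\hat d_{\omega'}f_{\omega'}=n^{-1/2}\sum_iF_i$. By Bessel's inequality, $\|EF\|_{L^2(\mathbb T)}\le C$. The kernel $\sum_{\omega'}f_{\omega'}(z)f_{\omega'}(z')$ is bounded by the moduli of two products of Dirichlet kernels, evaluated at $z\pm z'$. Its $L^{4/3}(\mathbb T)$ norm in $z$ is therefore at most $CN^{1/4}$, and $E\|F_i\|^2_{L^{4/3}}\le CN^{1/2}$.

The von Bahr–Esseen inequality states that $E|\sum\xi_i|^r\le2\sum E|\xi_i|^r$ for independent centered variables and $1\le r\le2$. Applied at each $z$ with $r=4/3$, it gives $E\|F\|_{L^{4/3}}\le C(nN)^{1/4}$. The Efron–Stein inequality gives $\mathrm{var}\|F\|_{L^{4/3}}\le CN^{1/2}$. Thus (22) fails with probability $O(1/n)$ when $C_0$ is large. Using the action $0$ on that event, we have a rule with expected gain at least $c_0a-o(1)$, uniformly over (21) and $\mathcal P_n$.

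**The Gaussian experiment.** Put the uniform prior on $\omega$, $\iota$ and the signs $\sigma_l$. Let $\mu_*=\phi_\circ(z_1)$ in Case I and $\mu_*=0$ in Case II. We claim that, given $(\omega,\iota)$, the law of $\mathbb Y$ is within $Cc_2a+o(1)$ of its law under the regression function $\mu_*+\iota f_\omega/A$.

In Case I this holds because $|\phi_\circ(z^T\theta)-\phi_\circ(z_1)|\le C\kappa_nK'/K\le Cc_2/A$. In Case II we use Ingster's mixture argument. The functions $\Lambda(kz^T\theta-l)$ have disjoint supports, each of mass at most $C/k$. So the map from $(\sigma_l)$ to $\sqrt n\,\phi_\circ(z^T\theta)\in\mathcal H$ has squared norm at most $t^2=Cn\kappa_n^2/k$. The chi-squared divergence of the sign mixture of $N(t\sigma,I)$ from $N(0,I)$ is at most

$$\cosh(t^2)^{Ck}-1\le\exp(Cn^{2-4\gamma-\gamma/s})-1\to0.$$

The fact above now proves the claim.

Since $f_Z$ is bounded, $\|\sum c_\omega f_\omega\|\le C|c|$. By the same fact, the experiment with regression functions $\mu_*+\iota f_\omega/A$ can be generated from independent variables $y_{\omega'}\sim N(\iota a'1\{\omega'=\omega\},1)$, where $a'=Ca$. The largest average gain obtainable from these variables is

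$$\frac1NE\sup_d\sum_\omega\xi_\omega\sin d_\omega,\qquad\xi_\omega=e^{-a'^2/2}\sinh(a'y_\omega),$$

where the $y_\omega$ are now independent standard normal. The $\xi_\omega$ are independent and symmetric, with $E\xi_\omega^4\le Ca^4$.

We apply the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12). For independent random signs $\varepsilon_\omega$ and 1-Lipschitz functions $g_\omega$ vanishing at zero, it gives $E\sup_t|\sum\varepsilon_\omega g_\omega(t_\omega)|\le2E\sup_t|\sum\varepsilon_\omega t_\omega|$ over any bounded set of vectors $t$. Use it conditionally on the $|\xi_\omega|$, and then use (22), Hölder's inequality and (20). The average gain is at most

$$\frac{2C_0(nN)^{1/4}}{N}\,E\Big\|\sum_\omega\xi_\omega f_\omega\Big\|_{L^4(\mathbb T)}\le Ca\Big(\frac nN\Big)^{1/4}\le Cc_3^{-1/4}a^{3/2}.$$

Choose $c_2$ and then $a$ so that $Cc_2a+Cc_3^{-1/4}a^{3/2}\le c_0a/2$. Every rule based on (2) then has average gain at most $c_0a/2+o(1)$. Therefore $R_n^G-R_n\ge c_0a/4-o(1)$. This also rules out (5).

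**Failure of (4).** Suppose that (4) holds for normal errors along a subsequence. Consider $\mu_*$ together with the following regression functions $\mu$: those of (21) in Case I, and the functions $\iota f_\omega/A$ in Case II. All of them satisfy $\|\mu-\mu_*\|_\infty\le Cn^{-1/2}$.

The kernel $\mathsf K_n$ is valid for this family. In Case I, the family lies in the model. In Case II, the laws under these functions are within $o(1)$ of sign mixtures from the model, in both experiments. For the data, this follows from the same chi-squared bound applied conditionally on the covariates. Indeed $k\le n^{1-c}$, so with probability tending to one each of the disjoint supports contains at most $Cn/k$ visits.

Work under the joint law of the data and the output $\mathbb Y$ of $\mathsf K_n$ at $\mu_*$. Let $\mathsf L$ be the likelihood ratio of the data for $\mu$ against $\mu_*$, and put $\bar{\mathsf L}=E(\mathsf L\mid\mathbb Y)$. Direct calculation gives

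$$E\mathsf L^2\le C,\qquad E\sqrt{\mathsf L}=\exp(-n\|\mu-\mu_*\|^2/8)+o(1).$$

The quantity $E\sqrt{\bar{\mathsf L}}$ is the Hellinger affinity of the two output laws. By (4), it has the same expansion. Hence

$$E\big\{(\sqrt{\mathsf L}-\sqrt{\bar{\mathsf L}})^2/\sqrt{\bar{\mathsf L}}\big\}=2\big(E\sqrt{\bar{\mathsf L}}-E\sqrt{\mathsf L}\big)\to0.$$

Together with $E\mathsf L^2\le C$, this gives $E|\mathsf L-\bar{\mathsf L}|\to0$ uniformly in $\mu$. Drawing data from their conditional law given $\mathbb Y$ at $\mu_*$ therefore reproduces their law at $\mu$, up to $o(1)$. The rule $\hat d$ could then be imitated in the Gaussian experiment with average gain $c_0a-o(1)$. This contradicts the bound $c_0a/2+o(1)$. ∎

## E Proof of Theorem 3 on the parameters and the link function

Suppose that $c^T\Delta$ is almost everywhere a function of $u$. By Assumption 2, the part of $c$ multiplying $x$ is zero. Since $\varsigma(\phi_0)>0$, the derivative $\phi_0'$ is nonzero on a subinterval of $(-r_0,r_0)$. On the corresponding open subset of $\mathcal Z$, a linear function of $\Pi_0^Tz$ is then a function of $u$ alone, so it vanishes. Thus $c=0$, and $\Omega_e$ is nonsingular.

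On the stated neighborhood, interpolation between the supremum norm and the $C^s$ norm gives $\sup_{\mathcal U}|\phi'-\phi_0'|\le n^{-c'}$ for some $c'>0$. Moreover,

$$\phi(z^T\theta)=\phi(u)+\phi'(u)z^T(\theta-\theta_0)+O(|\theta-\theta_0|^{\min(s,2)}),\qquad\theta-\theta_0=\Pi_0\Pi_0^T\theta+O(|\theta-\theta_0|^2).$$

Since $s>1$, it follows that, uniformly,

$$\mu_\vartheta=x^T\beta_0+\Theta^T(\Delta-\psi)+(\phi+\Theta^T\psi)(u)+o(n^{-1/2}).$$

Dropping the remainder changes $G_{n,\vartheta}$ by $o(1)$ in total variation. After the known term $x^T\beta_0$ is subtracted, the shift lies in the orthogonal sum of $\mathrm{span}(\Delta-\psi)$ and $\mathcal H_1$. The restrictions of the process to these two spaces are independent and jointly sufficient. The first is an invertible linear image of a $N(\Theta,n^{-1}\Omega_e^{-1})$ vector, and the second is $\mathbb Y_1$. Theorem 1 applies because $s>1>q/(q+1)$. Composing its kernels with this reduction completes the proof. ∎
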